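\documentclass[12pt,a4paper]{article}
\usepackage{microtype,enumerate,amssymb,amsmath,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathbf P}

\begin{document}

\title{Classification from Markov data without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In on-line classification the class $Y_0$ has to be inferred from the present observation and $l$ preceding ones. We study this problem in a hidden Markov model whose transition matrix is known, as the statistics of a language are, while the class-conditional distributions are arbitrary and unknown and no label is ever seen. For almost every transition matrix we construct a rule whose risk converges to the Bayes risk of the infinite past, whatever the class-conditional distributions are. No separation, linear independence or smoothness is required, and no permutation of the classes is allowed for.

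We also determine the minimax excess risk. Against $2^N$ competing classifiers, or over $2^N$ candidate models, its order is $\sqrt{N/l}+l^{-1/3}$ if the most probable class is unique, and $(N/l)^{1/4}+l^{-1/6}$ if it is not. The lower bounds hold whenever the two largest class probabilities differ by less than $1/2$. So in the first case the absence of all labels costs only the additive term $l^{-1/3}$, which does not grow with the complexity of the problem.
\end{abstract}

\section{Introduction}

Pattern recognition asks for the class $Y\in M=\{1,\dots,K\}$, $K\ge2$, of an observation $X$ with values in a measurable space $\X$. If the joint distribution is known, one decides for a class which maximizes
\[
\eta_y(x)=P(Y=y\mid X=x).
\]
If it is not known, supervised learning relies on a training sequence of labelled observations. Two basic results of that theory hold for every distribution, see \cite{DGL}. There are rules whose risk tends to the Bayes risk, and with $l$ labelled examples one comes within $O(\sqrt{N/l})$ of the best of $2^N$ given rules. For independent data the labels are indispensable, since the distribution of $X$ does not determine $\eta$.

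Our starting point is the on-line setting of Christensen, Irle and Willert \cite{CIW}, where the classes form a Markov chain. A rule with memory $l$ is a measurable map $\delta:\X^{l+1}\to M$, and its risk is
\[
L(\delta)=P\big(\delta(X_{-l},\dots,X_0)\ne Y_0\big).
\]
The minimal risk $R_l$ decreases to the Bayes risk $R^*$ of the infinite past. Under positivity assumptions it is shown in \cite{CIW} that $R_l-R^*$ is exponentially small, and that a kernel rule trained on labelled data attains $R_l$ in the limit.

In their application to handwriting, the two ingredients of the model are of a very different nature. The transition matrix describes the language and can be read off from printed text. The class-conditional distributions describe the writer, and for a new writer nothing is known about them. This raises the question of what memory achieves \emph{when only the transition matrix is known}. Can the preceding observations take the place of the training sequence, and how many of them are needed?

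We answer both questions for almost every transition matrix. Let $\pi_1\ge\pi_2\ge\dots\ge\pi_K$ be the class probabilities, let $\Delta=\pi_1-\pi_2$, and put
\begin{equation}\label{eq:rho}
\rho(N,l)=
\begin{cases}
(N/l)^{1/2}+l^{-1/3}&\text{if }\Delta>0,\\[2pt]
(N/l)^{1/4}+l^{-1/6}&\text{if }\Delta=0.
\end{cases}
\end{equation}
There are rules $\delta_l$ with $L(\delta_l)\to R^*$ for all class-conditional distributions. The best of $2^N$ given rules can be matched up to $C\rho(N,l)$, where $C$ depends on the transition matrix alone. The same bound holds for $L(\delta_l)-R^*$ if $\eta$ is one of $2^N$ given functions. For $\Delta<1/2$ neither bound can be improved. In particular, on a finite alphabet the exponential rate of \cite{CIW} turns into the exact minimax rate $l^{-1/3}$, respectively $l^{-1/6}$.

The exponents can be understood as follows. Suppose that one observation carries a small amount $\chi$ of chi-square information about its class. Pairs of observations single out an informative feature among $2^N$ once $l\chi^2$ exceeds $N$. They cannot tell whether the feature speaks for or against a class. This takes triples, and requires $l\chi^3$ to be large. Below these thresholds the information is lost. It is worth $\sqrt\chi$ in terms of risk if there is a tie to be broken, and only $\chi$ otherwise.

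Let us compare this with earlier work. Nonparametric hidden Markov models with an invertible transition matrix are identifiable up to a permutation of the classes if the class-conditional distributions are linearly independent \cite{GCR}, or just distinct \cite{AHL}. Plug-in filters and classifiers were studied in \cite{DGLC,GKN}. There the transition matrix is unknown, the model is assumed to be nondegenerate, and the classes are recovered up to a permutation. Closest to our paper is the work of Abraham, Gassiat and Naulet \cite{AGN1,AGN2}, who determine for two classes how the estimation of the parameters deteriorates as the two densities approach each other. The outline of our estimator follows \cite{AGN2}: choose a separating function from the data, invert its second and third moments, and then use covariances with it. The sample size $\chi^{-3}$ also occurs there, and in multi-reference alignment \cite{PWBRS}. What is new here is a bound on the classification risk for any number of classes which is uniform over all class-conditional distributions, including equal, linearly dependent and nearly indistinguishable ones, together with its exact order.

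Conditional independence has been used as a substitute for labels in co-training \cite{BM}, which starts from a weakly useful predictor, and in \cite{SL}, where three well-conditioned views are needed. Known class probabilities and normally distributed scores are used in \cite{BDL}. The idea of reading an unknown script like a cipher is old, see \cite{NSE}, and \cite{WHY,YBSN} give theoretical results for its counterpart in speech recognition.

The model used in this paper is the following. $(Y_t)_{t\in\mathbb Z}$ is a stationary Markov chain on $M$ with transition matrix $\PP=(p_{ij})$ and stationary distribution $\pi$. Given the chain, the $X_t$ are independent with distributions $Q(\cdot,Y_t)$. Rules may depend on $\PP$ but not on the kernel $Q$, on which we make no assumption at all. We write $\mu$ for the distribution of $X_0$, $\|\cdot\|$ for the norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm, and $\mu(g)$, $\pi(u)$ for integrals. Vectors indexed by $M$ are multiplied coordinatewise. The constants $c,C>0$ and $\gamma\in(0,1)$ depend only on $\PP$ and may change from line to line. Minimizers are chosen measurably.

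In Section \ref{sec:est} we estimate class-conditional expectations from unlabelled observations. Section \ref{sec:class} contains the classification rules and the main results. The longer proofs are collected in Section \ref{sec:proofs}.

\section{Estimation Without Labels}\label{sec:est}

Let $d=K-1$ and $U=\{u\in\R^M:\pi(u)=0\}$. For $u,v\in U$ define
\[
\Gamma(u,v)=\big(E\,u(Y_0)v(Y_t)\big)_{0<|t|\le d},\qquad
T(u)=\big(E\,u(Y_{-s})u(Y_0)u(Y_t)\big)_{1\le s,t\le d},
\]
and $\Phi(u)=(\Gamma(u,u),T(u))$. We use two assumptions, both on the transition matrix only.

\medskip
$(A)$ All $p_{ij}$ are positive.

\medskip
$(B)$ $\Gamma(u,v)\ne0$ whenever $u\ne0$ and $v\ne0$. The map $\Phi$ is injective on $U$, and its derivative is injective at every $u\ne0$.

\begin{remark}
For two classes $U$ is spanned by an eigenvector $e$ of $\PP$ with $\pi(e^2)=1$ and eigenvalue $\lambda$, say. The entries of $\Phi(se)$ are $\lambda s^2$ and $\lambda^2\pi(e^3)s^3$. So $(B)$ says that the classes are not independent and that $\pi\ne(\frac12,\frac12)$.

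In this case $(B)$ is necessary for consistency under all $Q$. If $\pi=(\frac12,\frac12)$, the models $X_t=Y_t$ and $X_t=3-Y_t$ cannot be told apart. If the classes are independent and $\pi_1>\frac12$, then $X_t=Y_t$ cannot be told from observations with distribution $\pi$ which are independent of the classes. In both situations the optimal decisions of the two models differ.
\end{remark}

For any number of classes $(B)$ is the typical case. The proof is given in Section \ref{sec:proofs}, where $(B)$ is derived from explicit determinantal conditions on the eigenvectors of $\PP$.

\begin{theorem}\label{thm:generic}
Let $\pi\ne(\frac12,\frac12)$ be a positive probability vector. Then $(B)$ holds for Lebesgue almost every positive transition matrix with stationary distribution $\pi$. In particular, $(A)$ and $(B)$ hold for almost every transition matrix.
\end{theorem}

From now on $(A)$ and $(B)$ are assumed unless stated otherwise. For bounded measurable $g:\X\to\R$ let
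\[
u_g(y)=\int g(x)\,Q(dx,y)-\mu(g),\qquad
I(g)_y=E\,g(X_0)1_{\{Y_0=y\}}=\pi_y\big(\mu(g)+u_g(y)\big).
\]
Then $u_g\in U$ and
\begin{equation}\label{eq:cs}
\pi_yu_g(y)=\mu\big(g(\eta_y-\pi_y)\big),\qquad\text{so that}\qquad |u_g|\le C\|\eta-\pi\|\,\|g\|.
\end{equation}
A supervised learner would estimate the vector $I(g)$ by a sample mean. We construct a substitute.

Fix a finite nonempty family $\G$ of measurable functions $\X\to[-1,1]$ and an integer $n\ge J:=1+\log|\G|$. Set
\[
q=\sqrt{J/n},\qquad r=q+n^{-1/3}.
\]
Cut a stretch of observations into $2n$ consecutive windows of length $2d+1$, each written as $(X_{-d},\dots,X_d)$. Let $\hat E$ and $\hat E'$ denote the averages over the first and the last $n$ windows. Put $\hat\mu(g)=\hat Eg(X_0)$ and
\[
\hat\Gamma(g,g')=\Big(\hat E\,\big(g(X_0)-\hat\mu(g)\big)\big(g'(X_t)-\hat\mu(g')\big)\Big)_{0<|t|\le d}.
\]

\begin{enumerate}[1.]
\item \emph{Find an informative feature.} Let $\hat s_g=|\hat\Gamma(g,g)|^{1/2}$ and $\hat\sigma_g^2=\hat\mu(g^2)+\hat s_g+r$. Choose $g_*\in\G$ to maximize $\hat s_g/\hat\sigma_g$, and put $\varphi=g_*/\hat\sigma_{g_*}$.
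\item \emph{Find its meaning.} Let $\hat\Phi$ be defined like $\Phi(u)$, with $\hat E'$ in place of $E$ and $\varphi(X_t)-\hat E'\varphi(X_0)$ in place of $u(Y_t)$. Choose $\hat w\in U$ to minimize $|\Phi(\hat w)-\hat\Phi|$.
\item \emph{Use it as a label.} If $|\hat w|^2<r$, put $\hat u_g=0$. Otherwise let $\hat u_g$ be the minimizer of $|\Gamma(u,\hat w)-\hat\Gamma(g,\varphi)|$ over $u\in U$. Finally put $\hat I(g)_y=\pi_y(\hat\mu(g)+\hat u_g(y))$.
\end{enumerate}
By $(B)$ the least squares problem in the last step has a unique solution. Thus $\hat I(g)$ is defined for all bounded measurable $g$ and is linear in $g$.

\begin{remark}\label{rem:const}
The error bound involves the quantities
\[
\sigma_g^2=\|g\|^2+|u_g|+r,\qquad
\chi=r+\max_{g\in\G}\frac{|u_g|^2}{\sigma_g^2},\qquad
\omega=q+\frac1{\sqrt{n\chi}},\qquad
\varepsilon=\frac{\omega}{\sqrt\chi}.
\]
Since $\chi\ge n^{-1/3}$, they satisfy
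\[
\varepsilon^2\le\omega\le r\le\chi\le C.
\]
Solving $|u_g|^2\le\chi\sigma_g^2$ for $|u_g|$ gives
\begin{equation}\label{eq:ug}
|u_g|\le\sqrt\chi\,\|g\|+2\chi,\qquad g\in\G.
\end{equation}
\end{remark}

We write $V\preceq W$ if $V\le ZW$ for a random variable $Z\ge1$ such that, for every $k$, $EZ^k$ is bounded by a constant depending only on $k$ and $\PP$. For a family of such inequalities the same $Z$ has to serve for all members. $V\approx W$ means $V\preceq W\preceq V$. By H\"older's inequality these relations may be chained, multiplied and raised to fixed positive powers.

All our upper bounds rest on the next theorem, which is proved in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:tool}
For every kernel $Q$, simultaneously for all $g\in\G$,
\[
|\hat I(g)-I(g)|\preceq\varepsilon\|g\|+\varepsilon^2+\frac\omega\chi\,|u_g|.
\]
\end{theorem}

The bound deteriorates as $\chi$ decreases. But then there is also less to be gained from the observations, and the two effects will balance.

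\section{Classification Without Labels}\label{sec:class}

Let $1\le N\le l$ be integers. We apply Section \ref{sec:est} with $n=\lfloor l/(8d+4)\rfloor$ to the stretch beginning at time $-l$, which ends before time $-l/2$. The families $\G$ will have $J\le CN$. We may assume $J\le n$, since otherwise the bounds below hold trivially for large $C$. Then $r\le C\rho(N,l)$ if $\Delta>0$, and $\sqrt r\le C\rho(N,l)$ if $\Delta=0$.

The classifier learned from this stretch is applied to observations at times $-l/4\le t\le0$. By $(A)$, treating these observations and their classes as independent of the first stretch changes the risk by at most $C\gamma^l$. This is negligible in all our bounds, and we do so without further mention.

We begin with the counterpart of empirical risk minimization.

\begin{theorem}\label{thm:H}
Let $\HH$ be a set of at most $2^N$ rules $h:\X\to M$. There is a rule $\delta$ with memory $l$ such that for every kernel $Q$
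\[
L(\delta)-\min_{h\in\HH}L(h)\le C\rho(N,l).
\]
If the best rule in $\HH$ improves on blind guessing by $G=1-\pi_1-\min_hL(h)>0$, the left side is also at most $CG^{-2}\sqrt{N/l}$.
\end{theorem}

\begin{proof}
Add the constant rule $1$ to $\HH$ and let $\G=\{1_{\{h=y\}}:h\in\HH,\ y\ge2\}$. The gain of $h$ over the constant rule is
\[
G(h)=1-\pi_1-L(h)=\sum_{y\ge2}\big(I(1_{\{h=y\}})_y-I(1_{\{h=y\}})_1\big).
\]
Define $\hat G(h)$ in the same way from $\hat I$. Let $h^*$ maximize $G(h)$, let $\hat h$ maximize $\hat G(h)$, and take $\delta=\hat h(X_0)$. With $m_h=\mu(h\ne1)$, Theorem \ref{thm:tool} and \eqref{eq:ug} yield
\begin{align}
|\hat G(h)-G(h)|&\preceq\varepsilon\sqrt{m_h}+\omega,\label{eq:G1}\\
G(h)&\le-\Delta m_h+C\big(\sqrt{\chi m_h}+\chi\big).\label{eq:G2}
\end{align}
From \eqref{eq:G1} we get $L(\hat h)-L(h^*)\preceq\varepsilon$. As $\varepsilon\le\sqrt r$, taking expectations settles the case $\Delta=0$. It also gives the last assertion, because $\varepsilon\le Cq/\chi$ and $G\le C\sqrt\chi$ by \eqref{eq:G2}.

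Now let $\Delta>0$. Comparison with the constant rule shows $G(h^*)\ge0$ and $\hat G(\hat h)\ge0$. For $h\in\{h^*,\hat h\}$ we therefore obtain $m_h\preceq\sqrt{\chi m_h}+\chi$ from \eqref{eq:G1} and \eqref{eq:G2}, that is, $m_h\preceq\chi$. Inserting this into \eqref{eq:G1} gives $L(\hat h)-L(h^*)\preceq\omega\le r$.
\end{proof}

To reach $R^*$ the decision itself has to use the recent past. For probability vectors $f_{-k},\dots,f_0$ on $M$, define probability vectors $\nu_t,\psi_t$ by
\begin{equation}\label{eq:filter}
\nu_{-k}=\pi,\qquad\psi_t\propto\nu_tf_t/\pi,\qquad\nu_{t+1}=\psi_t\PP,
\end{equation}
and put $\Psi(f_{-k},\dots,f_0)=\psi_0$. For $f_t=\eta(X_t)$ this is the conditional distribution of $Y_0$ given $X_{-k},\dots,X_0$. We need a form of the well-known stability of this recursion, compare \cite{AZ}.

\begin{lemma}\label{lem:filter}
Under $(A)$ alone,
\[
|\Psi(f_{-k},\dots,f_0)-\Psi(f'_{-k},\dots,f'_0)|\le C\sum_{t=-k}^0\gamma^{|t|}|f_t-f'_t|.
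\]
In particular $R_k-R^*\le C\gamma^k$ for every $Q$.
\end{lemma}

\begin{proof}
It suffices to change a single argument $f_t$. All entries of the $\nu_s$, and all normalizing constants in \eqref{eq:filter}, are at least $\min p_{ij}$. So $\psi_s$ is a Lipschitz function of $(\nu_s,f_s)$, and $\psi_t$ and $\nu_{t+1}$ change by at most $C|f_t-f'_t|$.

On probability vectors with entries at least $\min p_{ij}$, the Euclidean distance is equivalent to Hilbert's metric $\max_{y,y'}\log\big(\nu(y)\nu'(y')/(\nu(y')\nu'(y))\big)$. In a later step, multiplication by $f_s/\pi$ deletes some coordinates and preserves this metric on the others. The remaining rows of $\PP$ form a positive matrix, and by Birkhoff's theorem \cite{Bir} such a matrix contracts the metric by a factor less than one. This proves the inequality. For the last assertion note that additional leading arguments equal to $\pi$ do not change $\Psi$.
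\end{proof}

We come to our main result.

\begin{theorem}\label{thm:F}
Let $\F$ be a set of at most $2^N$ measurable maps from $\X$ to the probability vectors on $M$. There is a rule $\delta$ with memory $l$ such that for every kernel $Q$
\[
L(\delta)-R^*\le C\Big(\rho(N,l)+\min_{f\in\F}\|f-\eta\|\Big).
\]
\end{theorem}

\begin{proof}
Let $1_y$ be the $y$-th unit vector. Let $\G$ consist of the functions $f_y-\pi_y$ and
\[
g_{f,f',y}=\tfrac12\big(|f-1_y|^2-|f'-1_y|^2\big),\qquad f,f'\in\F,\ y\in M.
\]
They take values in $[-1,1]$, and
\[
\|g_{f,f',y}\|\le\sqrt2\,\|f-f'\|,\qquad
\|f-\eta\|^2-\|f'-\eta\|^2=2\sum_yI(g_{f,f',y})_y.
\]
Choose $\hat f\in\F$ to minimize $\sum_y\hat I(|f-1_y|^2)_y$. With $k=\lfloor l/4\rfloor$, let $\delta$ be a class with maximal entry in $\hat\psi=\Psi(\hat f(X_{-k}),\dots,\hat f(X_0))$.

Let $f^\circ\in\F$ be closest to $\eta$, and put $\alpha=\|f^\circ-\eta\|$, $\beta=\|\eta-\pi\|$, $D=\|\hat f-\eta\|$. By \eqref{eq:cs} and \eqref{eq:ug},
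\[
\beta^2-\alpha\beta\le\sum_y\mu\big((f^\circ_y-\pi_y)(\eta_y-\pi_y)\big)
=\sum_y\pi_yu_{f^\circ_y-\pi_y}(y)\le\sqrt\chi\,(\alpha+\beta)+2\chi.
\]
Hence $\beta\le C(\alpha+\sqrt\chi)$, and so $\omega\beta/\chi\le C(\alpha+\varepsilon)$. Linearity of $\hat I$ gives $\sum_y\hat I(g_{\hat f,f^\circ,y})_y\le0$. Theorem \ref{thm:tool} and \eqref{eq:cs} now show
\[
D^2-\alpha^2\preceq(\alpha+\varepsilon)(D+\alpha)+\varepsilon^2,
\qquad\text{whence}\qquad D\preceq\alpha+\varepsilon.
\]

Now keep $\hat f$ fixed and let $\psi=\Psi(\eta(X_{-k}),\dots,\eta(X_0))$. Since $\Psi(\pi,\dots,\pi)=\pi$, Lemma \ref{lem:filter} and Minkowski's inequality give
\[
E|\hat\psi-\psi|^2\le CD^2,\qquad E|\psi-\pi|^2\le C\beta^2.
\]
The excess of the risk over $R_k$ is the expectation of $\max_y\psi(y)-\psi(\delta)\le2|\hat\psi-\psi|$. So it is at most $CD\preceq\alpha+\sqrt r$, which suffices for $\Delta=0$. If $\Delta>0$, the integrand vanishes unless $|\psi-\pi|+|\hat\psi-\pi|\ge\Delta/2$, as otherwise both vectors have their only maximum at class $1$. By the Cauchy--Schwarz inequality the excess is then at most
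\[
CD(\beta+D)\preceq(\alpha+\varepsilon)(\alpha+\sqrt\chi)\le C\alpha+\omega\le C\alpha+r.
\]
It remains to take the expectation over $\hat f$ and to add $R_k-R^*\le C\gamma^k$.
\end{proof}

\begin{corollary}\label{cor:univ}
Let the $\sigma$-field of $\X$ be countably generated. There are rules $\delta_l$ with memory $l$, depending on $\PP$ only, such that for every kernel $Q$
\[
L(\delta_l)\to R^*\qquad\text{as }l\to\infty.
\]
\end{corollary}

\begin{proof}
Enumerate the simple functions over a countable generating algebra whose values are rational probability vectors. For every $\mu$ they approximate every $\eta$ in $L^2(\mu)$. Apply Theorem \ref{thm:F} to the first $l$ of them, and recall that $L(\delta_l)\ge R^*$.
\end{proof}

The rate $\rho(N,l)$ is optimal. The proof of the following theorem is given in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:lower}
Assume only $(A)$ and $\Delta<1/2$. For $1\le N\le l$ there is a set of at most $2^N$ kernels on $\X=\{-N,\dots,N\}$ such that every rule $\delta$ with memory $l$ satisfies
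\[
L(\delta)-R_0\ge c\,\rho(N,l)
\]
under at least one of them.
\end{theorem}

Taking for $\HH$ the Bayes rules without memory of these kernels, we see that Theorem \ref{thm:H} is sharp. Taking for $\F$ their functions $\eta$ and using $R_0\ge R^*$, we see that Theorem \ref{thm:F} is sharp as well.

\begin{remark}
The constants in the upper bounds come in part from a compactness argument, and we have no explicit bound for them in terms of $K$. For $K\ge3$ we do not claim that $(B)$ is necessary for Corollary \ref{cor:univ}; it fails, for instance, for reversible chains. For $\Delta\ge1/2$ the upper bounds hold, but we do not know whether they are sharp.
\end{remark}

\subsection*{Examples}

(i) Let $\X$ be a fixed finite alphabet with at least three letters. A grid of mesh $1/l$ gives a set $\F$ with $N=O(\log l)$. Theorem \ref{thm:F}, and Theorem \ref{thm:lower} with $N=1$, show that
\[
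\inf_\delta\sup_Q\big(L(\delta)-R^*\big)\quad\text{is of exact order}\quad
\begin{cases}l^{-1/3}&\text{if }0<\Delta<1/2,\\ l^{-1/6}&\text{if }\Delta=0,\end{cases}
\]
where $\delta$ runs through all rules with memory $l$.

\medskip
(ii) Let $\X=[0,1]^m$, let $\mu$ be arbitrary, and let $\eta$ belong to a given H\"older ball of order $s$. Such a class has uniform $\alpha$-nets with $N=O(\alpha^{-m/s})$, see \cite{KT}. Theorem \ref{thm:F} gives
\[
L(\delta)-R^*=
\begin{cases}O\big(l^{-s/(2s+m)}+l^{-1/3}\big)&\text{if }\Delta>0,\\ O\big(l^{-s/(4s+m)}+l^{-1/6}\big)&\text{if }\Delta=0.\end{cases}
\]
For $\Delta>0$ and $s\le m$ this is $O(l^{-s/(2s+m)})$, the minimax rate of supervised classification from $l$ independent labelled examples \cite{Yang}.

\section{Proofs for Sections \ref{sec:est} and \ref{sec:class}}\label{sec:proofs}

We start with Theorem \ref{thm:generic}, so $(B)$ is not assumed for the moment. Fix a positive probability vector $\pi\ne(\frac12,\frac12)$. Let $e_1,\dots,e_d$ be a basis of the complexification of $U$, and let $e^*_1,\dots,e^*_d$ be its dual basis with respect to the bilinear form $\pi(uv)$. On this space define the linear forms
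\[
a_k(u)=\pi(e_ku),\qquad b_k(u)=\pi(e^*_ku),\qquad c_{jk}(u)=\pi(e^*_jue_k).
\]
We call the basis \emph{good} if each of the following systems of $d$ forms is linearly independent.
\begin{enumerate}[(G1)]
\item Any $d$ of the forms $a_1,\dots,a_d,b_1,\dots,b_d$.
\item For any $k$, the form $a_k$ together with one form from each pair $\{a_j,c_{jk}\}$, $j\ne k$.
\item One form from each triple $\{a_k,b_k,c_{kk}\}$. If $\pi$ is uniform, the choice $c_{11},\dots,c_{dd}$ is excluded.
\item Only if $\pi$ is uniform: the forms $a_k(w_0)b_k+b_k(w_0)a_k$, where $w_0$ is the vector of cofactors which spans the common kernel of $c_{22},\dots,c_{dd}$.
\end{enumerate}

\begin{lemma}\label{lem:good}
For almost every positive transition matrix with stationary distribution $\pi$, the restriction to $U$ has $d$ distinct nonzero eigenvalues and its eigenvectors form a good basis.
\end{lemma}

\begin{proof}
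Goodness means that finitely many determinants do not vanish. They are rational functions of the basis, and their vanishing is not affected by rescaling the $e_k$. We first show that none of them vanishes identically.

The determinants in (G1) are, in the coordinates $b_k$, the minors of the Gram matrix $(\pi(e_je_k))$. There is a real basis for which this is the Hilbert matrix $(1/(j+k-1))$, all of whose minors are nonzero Cauchy determinants.

For (G2) and (G3), order the classes so that the first has maximal weight and, unless $\pi$ is uniform, the second has smaller weight. Let $h_k\in U$, with $\pi(h_k^2)=1$, be a positive constant on the first $k$ classes and zero beyond the first $k+1$. The basis $e_k=h_k$ is orthonormal, so $e_k^*=e_k$ and $a_k=b_k$. For $j<k$ the vector $h_k$ is a nonzero constant on the support of $h_j$. Hence $c_{jd}$ is a nonzero multiple of $a_j$ for $j<d$. This gives (G2) for $k=d$, and for any other $k$ after renumbering the basis.

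Moreover $c_{kk}(h_j)=0$ for $j<k$, so the systems in (G3) are triangular, with diagonal entries $1$ or $\pi(h_k^3)$. Now $\pi(h_k^3)=0$ only if the $(k+1)$-th class weighs as much as the first $k$ together. This happens only for $k=1$ and uniform $\pi$. In that case we renumber the basis so that $h_1$ carries an index at which $c_{kk}$ was not chosen.

For (G4) let $\pi$ be uniform. Evaluating $\sum_k\pi(e_k^*1_y)e_k=1_y-\pi_y$ at $y$ shows that $\sum_ke_k^*e_k$ is constant, so $\sum_kc_{kk}=0$. Each condition in (G3) holds at some real orthonormal basis, whose orientation we are free to choose. Since $SO(d)$ is a connected analytic manifold, they all hold at one such basis. There $w_0\ne0$ is annihilated by every $c_{kk}$, so $a_k(w_0)\ne0$ for all $k$ by (G3). The forms in (G4) are then $2a_k(w_0)a_k$, which are independent.

Finally, restriction to $U$ identifies the matrices in question with an open set of real linear maps of $U$. Almost all of these have distinct nonzero eigenvalues. On a small complex ball around such a map the eigenvectors can be chosen holomorphically, and up to scaling they fill an open set of bases. So each determinant is a holomorphic function on the ball which does not vanish identically. Its real zeros form a null set.
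\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $\PP e_k=\lambda_ke_k$ as in Lemma \ref{lem:good}. For $s,t\ge1$,
\begin{align*}
E\,u(Y_0)v(Y_t)&=\sum_k\lambda_k^t\,a_k(u)b_k(v),\\
E\,u(Y_{-s})u(Y_0)u(Y_t)&=\sum_{j,k}\lambda_j^s\lambda_k^t\,a_j(u)c_{jk}(u)b_k(u).
\end{align*}
The matrix $(\lambda_k^t)_{1\le k,t\le d}$ is invertible. Thus $\Gamma(u,v)=0$ means that the $2d$ products $a_k(u)b_k(v)$ and $b_k(u)a_k(v)$ vanish. By (G1), nonzero vectors $u$ and $v$ can each account for at most $d-1$ of them. This proves the first part of $(B)$.

Up to an injective linear map, $\Phi$ is the collection of the products $a_kb_k$ and $a_jc_{jk}b_k$. Suppose that the second part of $(B)$ fails. Then there is $w\ne0$ such that either
\begin{enumerate}[(a)]
\item $w=u-u'$ with $\Phi(u)=\Phi(u')$, where $u,u'\ne0$ by the first part, or
\item the derivative of $\Phi$ at some $u\ne0$ vanishes in direction $w$.
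\end{enumerate}
We claim that for each $k$ one of $a_k,b_k,c_{kk}$ vanishes at $w$. We use the following consequence of (G2):
\begin{equation}\label{eq:star}
u\ne0,\ a_k(u)=0\quad\Longrightarrow\quad a_j(u)c_{jk}(u)\ne0\ \text{ for some }j.
\end{equation}
If $a_k(u)b_k(u)\ne0$, then $c_{kk}=(a_kc_{kk}b_k)/(a_kb_k)$ shows $c_{kk}(w)=0$ in both cases. So let $a_k(u)b_k(u)=0$.

In case (a), each of $u,u'$ is annihilated by $a_k$ or by $b_k$, and we are done if one form annihilates both. By symmetry it remains to consider $a_k(u)=b_k(u')=0$. Then $a_j(u)c_{jk}(u)b_k(u)=0$ for all $j$, and \eqref{eq:star} gives $b_k(u)=0$. So $b_k(w)=0$.

In case (b) we have $a_k(w)b_k(u)+a_k(u)b_k(w)=0$. If exactly one of $a_k,b_k$ vanishes at $u$, the same form vanishes at $w$. If both do, the derivative of $a_jc_{jk}b_k$ equals $a_j(u)c_{jk}(u)b_k(w)$, and \eqref{eq:star} gives $b_k(w)=0$. The claim is proved.

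The claim contradicts (G3) unless $\pi$ is uniform and $c_{kk}(w)=0$ for all $k$. In this remaining case $K\ge3$, $w$ is a multiple of $w_0$, and no $a_k$ or $b_k$ vanishes at $w$ by (G3). The products $a_kb_k$ give
\[
a_k(w)b_k(z)+b_k(w)a_k(z)=0\qquad\text{for all }k,
\]
with $z=u+u'$ in case (a) and $z=u$ in case (b). By (G4), $z=0$. This rules out (b). In case (a) we get $u=-u'=w/2$, and $T(u)=0$ because $T$ is odd. Hence $c_{jk}(u)=0$ for all $j,k$, that is, $\pi(uvv')=0$ for all $v,v'\in U$. As $K\ge3$, the supports of $v$ and $v'$ can be made to meet in exactly one prescribed class. So $u=0$, a contradiction.

The last sentence of the theorem follows from Fubini's theorem, since $\PP\mapsto\pi$ is a submersion on the positive transition matrices.
\end{proof}

We assume $(A)$ and $(B)$ again. Two lemmas prepare the proof of Theorem \ref{thm:tool}.

\begin{lemma}\label{lem:inverse}
For $u,v\in U$ and $s=|u|+|v|$,
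\[
c|u||v|\le|\Gamma(u,v)|\le C|u||v|,\qquad s^2|u-v|\le C(1+s)\,|\Phi(u)-\Phi(v)|.
\]
\end{lemma}

\begin{proof}
The first assertion follows from bilinearity and compactness of the unit sphere. For the second let $s=1$ first. If it failed, there would be pairs $u_i\ne v_i$ with $|\Phi(u_i)-\Phi(v_i)|/|u_i-v_i|\to0$, and we may assume that $u_i$, $v_i$ and $(u_i-v_i)/|u_i-v_i|$ converge. By injectivity the first two limits coincide, and they are not zero. The third is then a unit vector in the kernel of the derivative at this point, contrary to $(B)$. For general $s>0$, homogeneity gives
\[
s^{-1}|u-v|\le C\big(s^{-2}|\Gamma(u,u)-\Gamma(v,v)|+s^{-3}|T(u)-T(v)|\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bern}
Let $J'\ge1$. Consider at most $e^{J'}$ functions $F$ of a window with $|F|\le b_F$ and $E(F^2\mid Y_{-d},\dots,Y_d)\le v_F^2$. Then, simultaneously for all of them,
\[
|\hat EF-EF|\preceq v_F\sqrt{J'/n}+b_FJ'/n.
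\]
The same holds for $\hat E'$. In that case the functions and the bounds may depend on the first $n$ windows, the expectations being taken with $F$ held fixed.
\end{lemma}

\begin{proof}
Condition on all classes, and in the second case also on the first $n$ windows. The $n$ windows being averaged are then independent. Let $\bar F$ be the conditional mean of the average. By Bernstein's inequality and a union bound, for $x\ge0$ and outside an event of probability $2e^{-x}$, every average differs from its $\bar F$ by at most
\[
v_F\sqrt{2(J'+x)/n}+2b_F(J'+x)/n\le2(1+x)\big(v_F\sqrt{J'/n}+b_FJ'/n\big).
\]
Furthermore $|\bar F-EF|\le v_F\sum_y|\hat p(y)-p(y)|$, where $\hat p$ and $p$ are the empirical and the true distribution of the class pattern $y\in M^{2d+1}$ of a window. These patterns form a finite Markov chain with positive transition probabilities. By the Poisson equation, $n(\hat p(y)-p(y))$ is a martingale with bounded increments plus a bounded term. So Azuma's inequality gives $|\hat p(y)-p(y)|\preceq n^{-1/2}$.
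\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tool}]
Apply Lemma \ref{lem:bern} with $J'=CJ$ to $g(X_t)$, to $g^2(X_0)$ and, for $t\ne0$, to $(g(X_0)-\mu(g))(g'(X_t)-\mu(g'))$, where $g,g'\in\G$. Since $Q(\cdot,y)\le\mu/\pi_y$, we may take $v_F=C\|g\|$ for the first two types and $v_F=C\|g\|\|g'\|$ for the third. The third type has expectation $E\,u_g(Y_0)u_{g'}(Y_t)$. Centring with $\hat\mu$ instead of $\mu$ adds products of two errors, each of which is $\preceq q$. We obtain
\begin{align}
|\hat\mu(g)-\mu(g)|+|\hat\mu(g^2)-\mu(g^2)|&\preceq q\|g\|+q^2,\label{eq:m1}\\
|\hat\Gamma(g,g')-\Gamma(u_g,u_{g'})|&\preceq q\|g\|\|g'\|+q^2.\label{eq:m2}
\end{align}

\emph{Step 1.} Put $\tau_g^2=\|g\|^2+r$. By \eqref{eq:m1}, \eqref{eq:m2} and Lemma \ref{lem:inverse},
\[
\hat\mu(g^2)+r\approx\tau_g^2,\qquad\hat s_g^2+r\tau_g^2\approx|u_g|^2+r\tau_g^2.
\]
Since $\sqrt r\,\tau_g\le\tau_g^2$, this gives $\hat\sigma_g\approx\sigma_g$. Since $\tau_g\le\sigma_g$, it then gives
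\[
\hat s_g^2/\hat\sigma_g^2+r\approx|u_g|^2/\sigma_g^2+r.
\]
The right side has maximum $\chi$, so at the maximizer $g_*$ of the left side it is $\approx\chi$. It is also at most $|u_g|+r\le\sigma_g^2$. With $w=u_\varphi=u_{g_*}/\hat\sigma_{g_*}$ we conclude that
\begin{equation}\label{eq:anchor}
|w|^2+r\approx\chi,\qquad\|\varphi\|\preceq1,\qquad\sup|\varphi|\le1/\hat\sigma_{g_*}\preceq\chi^{-1/2}.
\end{equation}

\emph{Step 2.} Apply Lemma \ref{lem:bern} for $\hat E'$, with $J'=C$, to the products of one, two or three factors $\varphi(X_t)-\mu(\varphi)$ at distinct times. By \eqref{eq:anchor} we have $v_F\preceq1$ and $b_F\preceq\chi^{-3/2}\le\sqrt n$. So all these averages are $\preceq1$ in absolute value and have errors $\preceq n^{-1/2}$. The empirical centring adds errors of the same order. Hence $|\hat\Phi-\Phi(w)|\preceq n^{-1/2}$, and by the choice of $\hat w$
\[
|\Phi(\hat w)-\Phi(w)|\preceq n^{-1/2}.
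\]
In particular $|\hat w|^2\le C|\Phi(\hat w)|\preceq1$. Lemma \ref{lem:inverse} now yields
\begin{equation}\label{eq:w}
(|w|+|\hat w|)^2\,|\hat w-w|\preceq n^{-1/2}.
\end{equation}
Thus $|\hat w-w|^2\preceq n^{-1/3}\le r$, and $|\hat w|^2+r\approx\chi$ by \eqref{eq:anchor}.

\emph{Step 3.} Suppose first that $|\hat w|^2<r$. Then $\chi\preceq r$. If $q\ge n^{-1/3}$, this means $\chi\preceq q$. Otherwise $\chi\preceq n^{-1/3}$, that is, $\chi\preceq(n\chi)^{-1/2}$. In both cases $\chi\preceq\omega$, and so
\[
|\hat u_g-u_g|=|u_g|\preceq\frac\omega\chi|u_g|.
\]

Suppose now that $|\hat w|^2\ge r$. Then $|\hat w|^2\approx\chi$, and \eqref{eq:w} gives $|\hat w-w|\preceq n^{-1/2}/\chi\le\varepsilon$. We use Lemma \ref{lem:inverse}, the definition of $\hat u_g$, and \eqref{eq:m2} with $g'=g_*$, divided by $\hat\sigma_{g_*}$. Together with \eqref{eq:anchor} they give
\begin{align*}
c\,|\hat w|\,|\hat u_g-u_g|&\le|\Gamma(\hat u_g-u_g,\hat w)|\le2|\Gamma(u_g,\hat w)-\hat\Gamma(g,\varphi)|\\
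&\le2|\Gamma(u_g,\hat w-w)|+2|\Gamma(u_g,w)-\hat\Gamma(g,\varphi)|\\
&\preceq\varepsilon|u_g|+q\|g\|+q^2/\sqrt\chi.
\end{align*}
Division by $\sqrt\chi$ gives the asserted bound for $|\hat u_g-u_g|$. The error of $\hat\mu(g)$ is covered by \eqref{eq:m1}, as $q\le C\varepsilon$.
\end{proof}

It remains to prove the lower bound. We use a hypercube of models, as in Assouad's method, see \cite[Chapter 14]{DGL} for the supervised case. A rule with memory may do better than $R_0$, and the observations it learns from are the ones it classifies with. So we bound the posterior distribution of $Y_0$ under the mixture directly.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The models.} Since $\Delta<\min\{1/2,\pi_1\}$, there is $\kappa$ with
\[
\frac\Delta{1-\Delta}<\kappa<\min\Big\{1,\frac{\pi_1}{1-\pi_1}\Big\}.
\]
Put $v(1)=-\kappa(1-\pi_1)/\pi_1$ and $v(y)=\kappa$ for $y\ge2$. Then $v\in U$, $\max_y|v(y)|<1$, and $\pi_2(1+v(2))>\pi_1(1+v(1))$.

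Let $\xi\in(0,1]$ be chosen later. Set $(p,a)=(\xi,1)$ if $\Delta>0$, and $(p,a)=(1,\sqrt\xi)$ if $\Delta=0$. Let $\mu(\{0\})=1-p$, and $\mu(\{x\})=p/(2N)$ for $x\ne0$. For $\theta\in\{-1,1\}^N$ put $z_\theta(0)=0$, $z_\theta(\pm i)=\pm a\theta_i$, and
\[
Q_\theta(\{x\},y)=\mu(\{x\})\big(1+z_\theta(x)v(y)\big).
\]
The corresponding posterior is $\eta_\theta=\pi(1+z_\theta v)$. Deciding for class $2$ if $z_\theta(X_0)>0$ and for class $1$ otherwise shows that under every $Q_\theta$
\begin{equation}\label{eq:R0}
R_0\le1-\pi_1-c\,\xi\quad\text{if }\Delta>0,\qquad R_0\le1-\pi_1-c\sqrt\xi\quad\text{if }\Delta=0.
\end{equation}

Let $\theta$ be uniformly distributed and write $\mathbf X=(X_{-l},\dots,X_0)$. All times below lie in $\{-l,\dots,0\}$. The absolute values $S_t=|X_t|$ are i.i.d.\ and independent of $\theta$ and the classes. Put $\zeta_t=a1_{\{S_t\ne0\}}=|z_\theta(X_t)|$, so that $E\zeta_t^2=\xi$.

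\emph{Expansion of the filter.} Let $\nu_t^\theta,\psi_t^\theta$ be given by \eqref{eq:filter} with $k=l$ and $f_t=\eta_\theta(X_t)$. With $z_t=z_\theta(X_t)$,
\[
\psi^\theta_t=\nu^\theta_t+z_tF(\nu^\theta_t,z_t),\qquad F(\nu,z)=\frac{\nu\cdot(v-\nu(v))}{1+z\nu(v)}.
\]
The vector $F(\nu,z)$ has sum zero and equals $\pi v$ for $\nu=\pi$. It is bounded and Lipschitz in $\nu$, uniformly in $|z|\le1$. We have $\nu^\theta_t-\pi=\sum_{s<t}z_sF(\nu^\theta_s,z_s)\PP^{t-s}$, and $\PP^j$ has norm at most $C\gamma^j$ on row vectors with sum zero. This gives the first of the following bounds, and inserting it into $F$ gives the second:
\begin{align}
|\nu^\theta_t-\pi|&\le C\sum_{s<t}\gamma^{t-s}\zeta_s,\label{eq:lin1}\\
\Big|\nu^\theta_t-\pi-\sum_{s<t}z_s(\pi v)\PP^{t-s}\Big|&\le C\sum_{s'<s<t}\gamma^{t-s'}\zeta_s\zeta_{s'}.\label{eq:lin2}
\end{align}
Both hold for $\psi^\theta_t$ as well, with $s\le t$ in place of $s<t$.

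The distribution of $Y_0$ given $\mathbf X$ under the mixture is $\bar\psi=E(\psi_0^\theta\mid\mathbf X)$. Put $\bar\theta_i=E(\theta_i\mid\mathbf X)$. On $\{S_s=i\}$, $i\ge1$, we have $|E(z_s\mid\mathbf X)|=a|\bar\theta_i|$. So the expansion of $\psi_0^\theta$ and Minkowski's inequality yield
\begin{equation}\label{eq:mix}
E|\bar\psi-\pi|^2\le C\xi\Big(\xi+\max_{s_0,\,i\ge1}E(\bar\theta_i^2\mid S_{s_0}=i)\Big).
\end{equation}

\emph{Information on one coordinate.} Fix $i$, and condition on $S=(S_t)_t$ and on the coordinates $\theta_j$, $j\ne i$. Let $\theta,\theta'$ be the two remaining parameters, and let $P_+,P_-$ be the corresponding conditional distributions of $\mathbf X$. The posterior mean of $\theta_i$ then has second moment
\[
\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathrm{KL}(P_+,P_-),
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence. Given $S$ and the earlier observations, each value $x$ with $|x|=S_t\ne0$ has probability $\frac12(1+z_\theta(x)\nu_t^\theta(v))\ge c$. So the chain rule for $\mathrm{KL}$ and Jensen's inequality give
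\[
E(\bar\theta_i^2\mid S)\le C\sum_tW_t^2,
\]
where $W_t$ is the maximum of $|z_\theta(X_t)\nu_t^\theta(v)-z_{\theta'}(X_t)\nu_t^{\theta'}(v)|$ over all such pairs $\theta,\theta'$ and all signs of the observations.

Put $\zeta'_t=a1_{\{S_t=i\}}$, so that $E(\zeta'_t)^2=\xi/N$. Lemma \ref{lem:filter} gives $|\nu_t^\theta-\nu_t^{\theta'}|\le C\sum_{s<t}\gamma^{t-s}\zeta'_s$. With \eqref{eq:lin1} and $\pi(v)=0$ we find
\[
W_t\le C\sum_{s<t}\gamma^{t-s}(\zeta'_t\zeta_s+\zeta_t\zeta'_s).
\]
If $N=1$, then $z_{\theta'}=-z_\theta$. The linear terms in \eqref{eq:lin2} cancel in $\nu_t^\theta(v)+\nu_t^{\theta'}(v)$, and we get the better bound
\[
W_t\le C\sum_{s'<s<t}\gamma^{t-s'}\zeta_t\zeta_s\zeta_{s'}.
\]
By the Cauchy--Schwarz inequality the same bounds hold for $W_t^2$ with all $\zeta$ and $\zeta'$ squared. Sum over $t$ and take the expectation given $S_{s_0}=i$. The condition affects only the terms which contain the time $s_0$. Their weights add up to at most $C$, and each has conditional expectation at most $\xi$. Therefore \eqref{eq:mix} becomes
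\begin{equation}\label{eq:mix2}
E|\bar\psi-\pi|^2\le C\xi(\xi+\Lambda),
\end{equation}
with $\Lambda=l\xi^2/N$ in general and $\Lambda=l\xi^3$ if $N=1$.

\emph{Conclusion.} The risk of any rule, averaged over $\theta$, is at least $1-E\max_y\bar\psi(y)$. We have $E\bar\psi(1)=\pi_1$ and
\[
\max_y\bar\psi(y)-\bar\psi(1)\le\big(2|\bar\psi-\pi|-\Delta\big)^+,
\]
and for $\Delta>0$ the right side is at most $|\bar\psi-\pi|^2/\Delta$. By \eqref{eq:R0} and \eqref{eq:mix2} the average of $L(\delta)-R_0$ is at least
\[
\xi\big(c-C(\xi+\Lambda)\big)\quad\text{if }\Delta>0,\qquad
\sqrt\xi\,\big(c-C\sqrt{\xi+\Lambda}\big)\quad\text{if }\Delta=0.
\]
If $\sqrt{N/l}\ge l^{-1/3}$, take $\xi=c'\sqrt{N/l}$. Otherwise use the construction with $N=1$ on the letters $-1,0,1$ and take $\xi=c'l^{-1/3}$. For a sufficiently small constant $c'>0$ the assertion follows in either case.
\end{proof}

\end{document}
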